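# Automata Are Hard to Learn from Simple Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt asked in 1989 whether deterministic finite automata (DFAs) can be learned efficiently under the uniform distribution or under some other known simple distribution. Daniely and Vardi ruled out the uniform distribution, assuming local pseudorandom generators. Under the non-uniform form of that assumption, we settle the question for all distributions generated by hidden Markov models of polynomial size: DFAs are learnable exactly when memorizing the sample already works. We also rule out weak learning under every distribution with a growing number of unpredictable blocks. When the entropy is polynomially large and continuations can be sampled, we base hardness on learning with errors instead, and hence on worst-case lattice problems. For this we construct a weak pseudorandom function that is evaluated in one pass with logarithmic memory. Some restriction on the distribution is necessary: every distribution is close to one under which DFAs are learnable.

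## 1 Introduction

DFAs can be learned in polynomial time from random examples together with membership queries (Angluin, 1987). From random examples alone, they cannot be learned under cryptographic assumptions (Kearns and Valiant, 1994). The distributions in that lower bound are artificial, and Pitt (1989) asked whether learning becomes possible under the uniform distribution or some other known simple one.

Daniely and Vardi (2021) proved hardness for the uniform distribution. Their result leaves two gaps:

1. **Other distributions.** It does not say which product distributions, Markov chains or hidden Markov models permit learning. Hardness does not pass to nearby distributions. As we show, moving an inverse-polynomial amount of mass can make the problem easy.
2. **The assumption.** It rests on Goldreich's generator with arbitrary polynomial stretch, whose security is not known to follow from a worst-case problem.

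This leads to the following question.

> *Is there a simple distribution under which DFAs can be learned by some means other than memorization?*

Pitt's word "simple" is informal. We consider two broad readings, *generated with finite memory* and *locally unpredictable*, and give a negative answer for both.

1. **Finite-state sources.** Assuming local pseudorandom generators, DFAs are learnable under a polynomial-size hidden Markov model if and only if almost all of its mass lies on polynomially many strings. No mixing, stationarity or observability condition is needed.
2. **Unpredictable sources.** Under the same assumption, DFAs are not even weakly learnable if the input splits into a growing number of blocks, each hard to guess from its past. The distribution need not be computable.
3. **Worst-case foundations.** Learning with errors (LWE), with a cubic modulus, implies hardness for finite-state sources of polynomially large entropy. It also implies hardness for autoregressive sources with polynomially many unpredictable blocks, including the uniform distribution.
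4. **A limit.** Unconditionally, every distribution can be perturbed slightly, independently of the target, so that all DFAs become learnable.

Some computational assumption is needed for the lower bounds, since DFAs are learnable under every distribution if P = NP.

## 2 Learning Model

### 2.1 Preliminaries

Fix an alphabet $\Sigma$ of constant size at least two. Inputs have length $d\ge2$. We write $z_{\le t}$ and $z_{>t}$ for a prefix and the remaining suffix of $z$. Distances between distributions are in total variation. A function is *negligible* if it is eventually below every inverse polynomial. Circuits may be randomized, and we ignore the exponentially small error of simulating rational probabilities with fair coins.

A *one-pass program of width $W$* reads $x_1,\dots,x_K\in\mathbb Z_q$ in order and outputs a bit. It has at most $W$ states, and its transitions may depend on the position.

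We use Hoeffding's inequality in this form: a sum of $R$ independent $\{0,1\}$ variables exceeds its mean by $a$ or more with probability at most $e^{-2a^2/R}$. The same bound holds below the mean.

### 2.2 Assumptions

Each lower bound uses one of two assumptions. Both are stated against non-uniform circuits, because our learners may have arbitrary knowledge of the input distribution.

**Assumption 2.1 (Local generators).** For every constant $s>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\xi\in\{0,1\}^\nu$ uniformly, and draw $\nu^s$ independent uniform $k$-tuples $I$ of distinct indices. For every polynomial-size circuit family and all large $\nu$, the pairs $(I,P(\xi_I))$ are distinguished from pairs with independent uniform labels with advantage at most $1/3$.

This is the non-uniform form of the assumption that Daniely and Vardi make about the generator of Goldreich (2000).

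For $\lambda\ge2$, let $q$ be the least prime above $144\lambda^3$. Let $\chi$ be a centered Gaussian of variance $\lambda$, rounded to an integer and conditioned to lie in $[-\lambda,\lambda]$.

**Assumption 2.2 (LWE).** Let $\mathbf s\in\mathbb Z_q^\lambda$ be uniform. Polynomial-size circuits have negligible advantage in distinguishing polynomially many pairs $(\mathbf a,\langle \mathbf a,\mathbf s\rangle+e)$ from uniform pairs. Here each $\mathbf a$ is uniform and each $e\sim\chi$ is independent.

By Regev (2009), this holds unless polynomial-size quantum circuits can approximate the lattice problems GapSVP and SIVP within $\tilde O(\lambda^{3.5})$ in the worst case.

### 2.3 Entities

**Source.** A source is a sequence $D=(D_d)$ of distributions on $\Sigma^d$. A *continuation sampler* is a polynomial-size circuit that, given a prefix of positive probability, samples from $D_d$ conditioned on that prefix.

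**Learner.** A learner is a circuit that receives independent examples $(z,f(z))$, where $z\sim D_d$ and $f$ is the target DFA. It outputs an arbitrary hypothesis circuit. The error of the hypothesis is its probability of disagreeing with $f$ under $D_d$. The learner *reaches error $\varepsilon$* if the error is at most $\varepsilon$ with probability at least $0.9$.

### 2.4 Definitions

**Definition 2.3 (Learnability).** DFAs are *learnable under $D$* if there is a constant $c$ such that, for all $n$, $d$ and $\varepsilon\in(0,1/2]$, some learner of size $(nd/\varepsilon)^c$ reaches error $\varepsilon$ on every DFA with at most $n$ states.

**Definition 2.4 (Hardness).** DFAs are *$\gamma(d)$-hard under $D$* if there is a polynomial $n(d)$ with the following property. For every constant $c$ and all large $d$, no learner of size $d^c$ reaches error $\gamma(d)-d^{-c}$ on every DFA with at most $n(d)$ states.

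Thus $\frac12$-hardness excludes every inverse-polynomial advantage over guessing.

**Definition 2.5 (Memorizable source).** Let $\mathrm{tail}_d(T)$ be the mass of $D_d$ outside its $\lfloor T\rfloor$ most likely strings. The source is *memorizable* if there is a constant $C$ such that $\mathrm{tail}_d((d/\varepsilon)^C)\le\varepsilon$ for all $d$ and all $\varepsilon\in(0,1/2]$.

**Definition 2.6 (Finite-state source).** A source is *finite-state* if $D_d$ is generated by a hidden Markov model with $m\le\mathrm{poly}(d)$ states. At each step, the next symbol and next state are drawn jointly from a law that depends only on the current state and the time. All probabilities are rationals of $\mathrm{poly}(d)$ bits.

**Definition 2.7 (Unpredictable blocks).** A source has *$K(d)$ unpredictable blocks* if there are positions $0=t_0<t_1<\dots<t_{K(d)}\le d$ with the following property. Draw $z\sim D_d$, and then draw $z'\sim D_d$ conditioned on agreeing with $z$ through position $t_{j-1}$. The probability that they agree through position $t_j$ is negligible, uniformly in $j$.

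For example, suppose no next symbol ever has conditional probability above a fixed constant less than one. Then blocks of length $\lceil\sqrt d\rceil$ are unpredictable. This covers softmax language models with bounded logits.

For another example, suppose every string has probability at most $|\Sigma|^{\Delta-d}$, where $\Delta=o(d)$. A block of length $\ell$ can then be guessed from its past with probability at most $|\Sigma|^{\Delta-\ell}$. Taking $\ell=\lceil\Delta+\sqrt d\rceil$ gives a growing number of unpredictable blocks.

## 3 Construction

### 3.1 Technical Overview

The target automaton cuts its input into blocks and hashes each block to one symbol. It feeds the first $K$ symbols to a one-pass program $F$ whose values on random inputs look random. Given a challenge pair $(x,F(x))$, the reduction generates a string of the source whose blocks hash to $x$. It then knows the label of that string without knowing $F$. There are three obstacles.

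**Finding the entropy.** The random part of a string can lie in different places in different samples, and a small DFA cannot track the posterior of a hidden Markov model. We end a block as soon as it is unlikely from *every* hidden state. Few strings fail to produce $K$ such blocks, and the automaton recognizes and rejects them.

**Removing the bias.** The usual way to plant a symbol is to resample a block until its hash matches (Hopper et al., 2002; Fairoze et al., 2023). This distorts the source by the imbalance of the hash. Our blocks may have only logarithmic entropy, and a learner with enough examples would see the distortion. We cancel it by discarding a constant fraction of the challenges.

**Making noise with little memory.** LWE needs fresh secret noise, while a DFA is deterministic. Following Kim (2020), we let each rounded inner product supply the noise for the next. A rounded value has only logarithmically many bits, which is too few to sample a Gaussian with negligible error. We add a geometrically distributed register that provides the missing precision and is regenerated in every round.

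### 3.2 Target Automaton

A *parser* is a DFA with some states marked as cuts. Entering a cut state ends the current block. A string therefore splits into complete blocks and a possibly empty remainder.

Fix a parser with $w$ states, integers $K$ and $q$, and a table $h:\{1,\dots,d\}\times\Sigma\to\mathbb Z_q$. A block $b$ occupying positions $t+1,\dots,t+\ell$ has hash
$$h(b)=\sum_{i=1}^{\ell}h(t+i,b_i)\bmod q .$$
Let $G$ be the set of strings with at least $K$ complete blocks. For $z\in G$, let $x(z)\in\mathbb Z_q^K$ list the hashes of the first $K$ blocks. For a one-pass program $F$ of width $W$, define
$$f_F(z)=\begin{cases}F(x(z))&z\in G,\\0&z\notin G.\end{cases}$$
A DFA computes $f_F$ by storing the position, the parser state, the running hash, the number of blocks capped at $K$, and the state of $F$. Its size is at most
$$(d+1)\,w\,q\,(K+1)\,W. \tag{1}$$

### 3.3 Embedding Algorithm

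The *$j$-th checkpoint* $u_j(z)$ is the prefix of $z$ through its $j$-th complete block. If there is no such block, it is all of $z$. The checkpoint $u_0$ is empty. The parser reads from left to right, so conditioning on $u_j(z)=u$ is the same as conditioning on the prefix $u$.

Given a checkpoint $u$, a *candidate* is a draw from $D_d$ conditioned on $u$. Its *tag* is the hash of its next complete block, or a fresh uniform element of $\mathbb Z_q$ if it has no further complete block.

Call $u$ *balanced* if every tag has probability at most $(1+\frac1{2K})/q$. The *imbalance* $\delta$ is the probability, over $z\sim D_d$, that one of $u_0(z),\dots,u_{K-1}(z)$ is not balanced.

For an integer $\kappa\ge1$, put $r=2qK\kappa$, $R=qKr$ and $S=(K+1)r$.

> **Algorithm 1: $\mathsf{Embed}(x_1,\dots,x_K)$**
>
> 1. Let $u$ be empty.
> 2. For $j=1,\dots,K$:
>    - Draw $R$ independent candidates from $u$, with their tags.
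>    - Draw $i$ uniformly from $\{1,\dots,S\}$. If fewer than $i$ candidates have tag $x_j$, return $\bot$.
>    - Replace $u$ by the $j$-th checkpoint of the $i$-th candidate with tag $x_j$.
> 3. Return a draw from $D_d$ conditioned on $u$.

### 3.4 A One-Pass Function from LWE

Let $q$ and $\chi$ be as in Assumption 2.2. Define a distribution $\mu$ on $\{1,\dots,\lambda\}$ by $\mu(g)=2^{-g}$ for $g<\lambda$ and $\mu(\lambda)=2^{1-\lambda}$. It satisfies
$$\sum_{g'>g}\mu(g')=\mu(g)\qquad(g<\lambda). \tag{2}$$
Let $\Omega=\{-\lambda,\dots,\lambda\}\times\{1,\dots,\lambda\}$, and let $\pi=\chi\times\mu$ be the product distribution on $\Omega$.

Split $\mathbb Z_q$ into $p=18\lambda^2$ intervals, called *cells*, whose lengths differ by at most one. Each cell has at least $8\lambda$ elements, and its uniform measure lies between $\frac7{8p}$ and $\frac9{8p}$. Call the first $p/2$ cells *resetting*. Note that $|\Omega|\le p/6$.

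The function uses a public table $\psi$, supplied by Lemma 3.6, which maps a register value and a cell to an element of $\Omega$. Its key consists of independent uniform vectors $\mathbf s_1,\dots,\mathbf s_\lambda\in\mathbb Z_q^\lambda$.

> **Algorithm 2: $F(\mathbf a_1,\dots,\mathbf a_\lambda)$, for $\mathbf a_i\in\mathbb Z_q^\lambda$**
>
> 1. Set $(e,g)\gets(0,1)$.
> 2. For $i=1,\dots,\lambda$, set $(e,g)\gets\psi\big(g,\ \mathrm{cell}(\langle \mathbf a_i,\mathbf s_i\rangle+e)\big)$.
> 3. Output $1$ if $g=1$, and $0$ otherwise.

This is a one-pass program on $K=\lambda^2$ symbols. It stores $g$ and a running sum initialized to $e$, so its width is $\lambda q=O(\lambda^4)$.

### 3.5 Formal Guarantees

**Theorem 3.1.** Let $D$ be a source.

1. Under Assumption 2.1, if $D$ is finite-state, then DFAs are learnable under $D$ if and only if $D$ is memorizable.
2. Under Assumption 2.1, if $D$ has $K(d)\to\infty$ unpredictable blocks, then DFAs are $\frac12$-hard under $D$.
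3. Under Assumption 2.2, if $D$ is finite-state, then for every constant $\beta\in(0,1)$, DFAs are $\frac12\mathrm{tail}_d(2^{d^\beta})$-hard under $D$.
4. Under Assumption 2.2, if $D$ has a continuation sampler and at least $d^\beta$ unpredictable blocks for a constant $\beta>0$, then DFAs are $\frac12$-hard under $D$.

Part 3 applies whenever the Shannon entropy is at least $d^{2\beta}$. Indeed, the entropy is at most $1+\log_2T+\mathrm{tail}_d(T)\,d\log_2|\Sigma|$. Hence $\mathrm{tail}_d(2^{d^\beta})\ge1/d$ for large $d$, and DFAs are not learnable.

We first analyze the reduction, then the parsers, then the two choices of $F$. The theorem is assembled at the end.

**Lemma 3.2 (Faithful embedding).** Let $x$ be uniform and put $\delta'=\delta+Kqe^{-\kappa}$. Suppose $\delta'\le1/4$. Then $\mathsf{Embed}(x)\ne\bot$ with probability at least $1/4$. Conditioned on this event, its output $z$ is within distance $\delta'$ of $D_d$. If $z\in G$, then $x(z)=x$.

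*Proof.* If $z\in G$, every step selected a complete block, and that block had hash $x_j$. This proves the last claim.

In step $j$, regard $(x_j,i)$ as one of $qS$ equally likely slots. It is independent of the candidates. The first $S$ candidates with each tag occupy one slot each, and any others have no slot. Every candidate with a slot is therefore selected with probability
$$\frac1{qS}=\frac K{K+1}\cdot\frac1R .$$
So the step can equivalently be performed as follows:

- Fail on an independent coin of probability $1/(K+1)$.
- Otherwise select a uniformly random candidate, and fail if it has no slot.

Consider the ideal process that ignores both kinds of failure. A uniformly selected candidate is a draw from $D_d$ conditioned on $u$. Hence the ideal process outputs exactly $D_d$.

At a balanced checkpoint, the expected number of candidates with a given tag is at most $S-r/2$. That number exceeds $S$ with probability at most $e^{-r^2/(2R)}=e^{-\kappa}$. Thus the ideal process selects a candidate without a slot with probability at most $\delta'$.

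Let $A(z)$ be the probability that the ideal process outputs $z$ and never selects such a candidate. Then $A\le D_d$ pointwise and $\sum_zA(z)\ge1-\delta'$. The algorithm outputs $z$ with probability $(\frac K{K+1})^KA(z)$, so it succeeds with probability at least $\frac3{4e}>\frac14$. Its conditional output law and $D_d$ both dominate $A$. Their distance is therefore at most $\delta'$. ∎

**Lemma 3.3 (From learning to distinguishing).** Let $F$ be a random one-pass program, and suppose $\delta'\le1/4$. Suppose a learner uses $M_0$ examples and reaches error $\frac12D_d(G)-\eta$ on every $f_F$. Put $M=M_0+\lceil2\kappa/\eta^2\rceil$.

Then a circuit distinguishes $32(M+\kappa)$ pairs $(x,F(x))$, with $x$ uniform, from pairs with independent uniform labels. Its advantage is at least
$$0.9-2M\delta'-4e^{-\kappa}.$$
Its size is polynomial in $d,w,q,K,M,\kappa$, the size of the learner, and either the size of a continuation sampler or $q^K$.

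*Proof.* Run $\mathsf{Embed}$ on the input of every challenge pair $(x,y)$, and keep the first $M$ successful outputs. Give an output $z$ the label $y$ if $z\in G$, and the label $0$ otherwise. By Lemma 3.2 and Hoeffding's inequality, there are fewer than $M$ successes with probability at most $e^{-\kappa}$. Reject in that case.

The embedding never looks at the labels. Up to distance $M\delta'+e^{-\kappa}$, the retained strings are therefore independent draws from $D_d$, independent of $F$. In the first case they are labeled by $f_F$. In the second case those in $G$ carry independent fair bits.

Run the learner on the first $M_0$ examples. Accept if the hypothesis has empirical error at most $\frac12D_d(G)-\eta/2$ on the rest.

With exact examples of $f_F$, this test accepts with probability at least $0.9-e^{-\kappa}$. With fair bits on $G$, each test example is misclassified independently with probability at least $\frac12D_d(G)$. The test then accepts with probability at most $e^{-\kappa}$. Adding the two simulation errors gives the stated advantage.

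A continuation sampler implements $\mathsf{Embed}$ directly. Without one, store an independent draw of $\mathsf{Embed}(x)$ for every challenge index and every $x\in\mathbb Z_q^K$. This table is independent of the challenge, so some fixed value of it preserves the advantage. ∎

The next lemma is the usual leftover hash calculation (Impagliazzo et al., 1989).

**Lemma 3.4 (Balance).** Fix a checkpoint and a distribution on its continuations. Let $P(b)$ be the probability that the next complete block is $b$. Over a uniform table $h$, the probability that some tag has mass above $(1+\frac1{2K})/q$ is at most $(2Kq)^2\sum_bP(b)^2$.

*Proof.* The tag distribution $Q$ satisfies
$$Q(x)-\tfrac1q=\sum_bP(b)\big(\mathbf 1[h(b)=x]-\tfrac1q\big).$$
No possible next block is a proper prefix of another. Two distinct blocks thus differ at a common position, and their hashes collide with probability exactly $1/q$. After squaring, summing over $x$ and taking expectations, the cross terms vanish:
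$$\mathbb E_h\sum_x\big(Q(x)-\tfrac1q\big)^2\le\sum_bP(b)^2 .$$
Apply Markov's inequality at the threshold $(2Kq)^{-2}$. ∎

**Lemma 3.5 (Parsing a finite-state source).** Suppose $D_d$ has $m$ hidden states. Given $K$ and $q$, put $N=8mdK^2q^2$ and $H=mN(d+1)$. There are a parser with at most $(d+1)H$ states and a table $h$ such that $\delta=0$ and
$$|\Sigma^d\setminus G|\le\big((|\Sigma|+1)H\big)^K .$$

*Proof.* Call a string $b$ of length at most $d-t$ *$t$-heavy* if, from some hidden state at time $t$, the source emits $b$ next with probability at least $1/N$. The $t$-heavy strings include the empty string and are closed under prefixes. There are at most $mN$ of each length, hence at most $H$ in total.

The parser stores the time $t$ of its last cut and the string read since then. It cuts as soon as that string is no longer $t$-heavy. This takes at most $(d+1)H$ states.

A complete block starting after time $t$ has probability below $1/N$ from every hidden state. Apply Lemma 3.4 to each of the $md$ pairs consisting of a time $t<d$ and a hidden state. The total failure probability is at most $md(2Kq)^2/N=1/2$. Fix a table that works for all pairs.

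At a checkpoint of length $t<d$, the tag distribution is a mixture of the distributions for time $t$, so the checkpoint is balanced. At a checkpoint of length $d$, the tag is uniform. Hence $\delta=0$.

A string outside $G$ consists of at most $K-1$ complete blocks and a heavy remainder. Given the earlier pieces, there are at most $|\Sigma|H$ choices of a next block and at most $H$ choices of a remainder. These strings are thus the leaves of a tree of depth at most $K$ and degree at most $(|\Sigma|+1)H$. ∎

**Lemma 3.6 (Regenerating the noise).** There is a table $\psi$ with two properties.

1. If $g\sim\mu$ and $y\in\mathbb Z_q$ is independent and uniform, then $\psi(g,\mathrm{cell}(y))$ is within distance $2^{1-\lambda}$ of $\pi$.
2. For a resetting cell $c$, the value $\psi(g,c)$ does not depend on $g$.

*Proof.* Regard each $\omega\in\Omega$ as a bin of capacity $\pi(\omega)$. We define $\psi$ by placing items of total mass one into the bins.

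The first items are the resetting cells $c$, each of mass $|c|/q$. Placing each as a single item ensures property 2. They are followed by the pairs $(g,c)$ with $c$ not resetting, each of mass $\mu(g)|c|/q$, in increasing order of $g$.

We claim that every item before those with $g=\lambda$ fits into some bin. The non-resetting cells have total measure at least $7/16$.

- When a resetting cell is placed, its mass is at most $\frac9{8p}$. The unplaced mass is at least $\frac7{16}$.
- When $(g,c)$ with $g<\lambda$ is placed, its mass is at most $\frac9{8p}\mu(g)$. By (2), the unplaced mass is at least $\frac7{16}\mu(g)$.

Since $|\Omega|\cdot\frac9{8p}\le\frac3{16}$, the unplaced mass is in both cases at least $|\Omega|$ times the mass of the item. The unplaced mass equals the total free capacity, so some bin has room.

Place the items with $g=\lambda$ arbitrarily. They have total mass at most $2^{1-\lambda}$, and no bin was overfull before them. This proves property 1. ∎

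**Lemma 3.7 (Pseudorandomness from LWE).** Under Assumption 2.2, let $F$ be given by Algorithm 2. Polynomial-size circuits have negligible advantage in distinguishing polynomially many pairs $(x,F(x))$, with $x$ uniform, from pairs with independent uniform labels.

*Proof.* Suppose there are $M$ pairs. For $0\le i\le\lambda$, define the hybrid $\mathcal H_i$ as follows. For each input, replace the state after round $i$ by an independent draw from $\pi$, and run the remaining rounds as specified. Only inputs and final bits are revealed. In $\mathcal H_\lambda$ the labels are independent fair bits, since $\mu(1)=1/2$.

*The real experiment is close to $\mathcal H_0$.* Say that round $i$ *resets* if $\langle\mathbf a_i,\mathbf s_i\rangle$ lies in a resetting cell and is not among its first or last $\lambda$ elements. Adding $e$ then leaves the cell unchanged, and $\psi$ ignores $g$. The new state therefore does not depend on the old one.

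The inner product is uniform whenever $\mathbf s_i\ne0$. So a round resets with probability at least
$$(1-q^{-\lambda})\cdot\tfrac7{16}\cdot\tfrac34\ge\tfrac14 .$$
For one random input and a random key, these events are independent across rounds. If any round resets, the output does not depend on the initial state. By a union bound over the inputs, the two experiments are within distance $M(3/4)^\lambda$.

*Consecutive hybrids are indistinguishable.* Take $M$ challenge pairs $(\mathbf a,y)$ for LWE. For each pair, set $\mathbf a_i=\mathbf a$, draw $g\sim\mu$, and let the state after round $i$ be $\psi(g,\mathrm{cell}(y))$. Sample the other input vectors. Finish all $M$ evaluations using one freshly sampled set of keys $\mathbf s_{i+1},\dots,\mathbf s_\lambda$.

Suppose $y=\langle\mathbf a,\mathbf s\rangle+e$. The experiment is then exactly $\mathcal H_{i-1}$ with $\mathbf s_i=\mathbf s$. Indeed, $e$ and $g$ are independent under $\pi$, and $e$ affects the computation only through $y$.

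Suppose instead that $y$ is uniform. The new states are then independent of the inputs and of each other. By Lemma 3.6, the experiment is within distance $M2^{1-\lambda}$ of $\mathcal H_i$.

If $\epsilon_{\rm LWE}$ bounds the advantages of these LWE distinguishers, the total advantage is at most
$$M(3/4)^\lambda+\lambda\big(\epsilon_{\rm LWE}+M2^{1-\lambda}\big),$$
which is negligible. ∎

**Lemma 3.8 (Pseudorandomness on short inputs).** Under Assumption 2.1, for every constant $s\ge1$ there is a constant $k$ with the following property. For each integer $q\ge2$ there is a random one-pass program $F$ on $\mathbb Z_q^k$ of width $2^k$. Circuits of size $\mathrm{poly}(q)$ distinguish $q^s$ random examples of $F$ from uniformly labeled examples with advantage at most $1/3+o(1)$.

*Proof.* Take $k$ and $P$ for the exponent $s+1$, and put $\nu=kq$. Index $\xi$ by $\{1,\dots,k\}\times\mathbb Z_q$ and define
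$$F(x)=P(\xi_{1,x_1},\dots,\xi_{k,x_k}).$$
The program stores the bits of $\xi$ selected so far.

A random tuple of distinct indices has the form $((1,x_1),\dots,(k,x_k))$ with probability at least $k^{-k}$, and $x$ is then uniform. Among $\nu^{s+1}$ tuples, at least $q^s$ have this form with probability $1-o(1)$. A distinguisher for $F$ can be run on those tuples. ∎

**Proof of Theorem 3.1.**

*Part 1.* Suppose $D$ is memorizable. Choose $T=\mathrm{poly}(d/\varepsilon)$ with $\mathrm{tail}_d(T)\le\varepsilon/20$, and store $M=\lceil20T/\varepsilon\rceil$ examples. A string of mass $\rho$ contributes $\rho(1-\rho)^M\le1/M$ to the expected unseen mass. That expectation is thus at most $\varepsilon/20+T/M\le\varepsilon/10$. By Markov's inequality, the lookup table reaches error $\varepsilon$.

Conversely, suppose DFAs are learnable with exponent $c$ and $D$ is not memorizable. Let $m\le d^a$. For a pair $(d,\varepsilon)$ to be chosen last, put
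$$q=\kappa=\lceil d/\varepsilon\rceil,\qquad n=q^{2a+8},\qquad \eta=\varepsilon/4 .$$
The learner for $n$ states and error $\varepsilon/4$ has size at most $(4nq)^c$. Lemma 3.3 therefore needs at most $q^s$ challenge pairs, for a constant $s$ depending only on $a$ and $c$.

Take $k$ and $F$ from Lemma 3.8 for this $s$, and apply Lemma 3.5 with $K=k$. Then $H=O_k(q^{2a+4})$. By (1), every $f_F$ has $O_k(q^{2a+7})$ states, which is at most $n$ for large $q$. Also $|\Sigma^d\setminus G|\le(d/\varepsilon)^C$ for some constant $C$.

Since $D$ is not memorizable, for every $C'\ge C$ there is a pair with $\mathrm{tail}_d((d/\varepsilon)^{C'})>\varepsilon$. Such a pair satisfies $|\Sigma|^d>4^{C'}$, so $d$ and $q$ can be made arbitrarily large.

For these pairs $D_d(G)>\varepsilon$, and hence $\varepsilon/4\le\frac12D_d(G)-\eta$. Since $q^k$ is polynomial in $q$, Lemma 3.3 gives polynomial-size distinguishers with advantage $0.9-o(1)$ for infinitely many $q$. This contradicts Lemma 3.8.

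For the remaining parts, suppose learners of size $d^c$ violate the claimed hardness for infinitely many $d$. We apply Lemma 3.3 with $\eta=d^{-c}$ and $\kappa=d$.

*Part 2.* Put $q=d$. The number of challenge pairs is at most $d^s$, where $s$ depends only on $c$. Take $K=k$ and $F$ from Lemma 3.8. For large $d$ the source has at least $K$ unpredictable blocks. Use the parser with $d+1$ states that cuts at $t_1,\dots,t_K$. Then $G=\Sigma^d$, and by (1) the targets have at most $d^4$ states for large $d$.

The quantity $\sum_bP(b)^2$, averaged over $u_{j-1}(z)$, is exactly the agreement probability in Definition 2.7. By Lemma 3.4, the expected imbalance over $h$ is at most $K(2Kq)^2$ times a negligible function. Fix a table with negligible imbalance. Since $q^K$ is polynomial, Lemma 3.3 contradicts Lemma 3.8.

*Part 3.* Use Algorithm 2 with $\lambda=\lfloor d^{\beta/3}\rfloor$ and $K=\lambda^2$, together with the parser of Lemma 3.5. The size of the targets is a fixed polynomial in $d$. For large $d$,
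$$|\Sigma^d\setminus G|\le2^{O(\lambda^2\log d)}\le2^{d^\beta},$$
so $D_d(G)\ge\mathrm{tail}_d(2^{d^\beta})$. Computing the posterior of the hidden state by the forward algorithm gives a continuation sampler. Lemma 3.3 now gives distinguishers of size $\mathrm{poly}(d)=\mathrm{poly}(\lambda)$ and advantage $0.9-o(1)$. This contradicts Lemma 3.7.

*Part 4.* Use Algorithm 2 with $\lambda=\lfloor d^{\beta/2}\rfloor$ and $K=\lambda^2$. Choose the parser and table as in Part 2. The imbalance is again negligible, because $K$ and $q$ are polynomial in $d$. The targets have fixed polynomial size and $G=\Sigma^d$. With the given continuation sampler, Lemma 3.3 contradicts Lemma 3.7. ∎

## 4 Sources That Help the Learner

Theorem 3.1 does not extend to all sources of high Shannon entropy. A small part of the distribution can supply the answers to a fixed set of membership queries.

**Theorem 4.1.** Let $D$ be any source, and let $\alpha=\alpha(d)\in(0,1/2]$ satisfy $1/\alpha\le\mathrm{poly}(d)$. There is a source $T$ such that DFAs are learnable under $(1-\alpha)D+\alpha T$.

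*Proof.* Fix $d$. With an $n$-state DFA, associate the following events, for all $0\le t\le d$ and all states $v,v'$:

- the prefix $z_{\le t}$ leads to $v$;
- the suffix $z_{>t}$ is accepted from exactly one of $v$ and $v'$.

There are at most $2n^2(d+1)$ events per DFA. Their total number $J_n$ over all $n$-state DFAs satisfies $\ln J_n=O(n\log(2n)+\log d)$. For $L\in\{2,4,8,\dots\}$, put $\tau(n,L)=\ln(4n^2LJ_n)/L$.

Draw $z^{(1)},z^{(2)},\dots$ independently from $D_d$. The probability that, for some $n$ and $L$, the first $L$ strings miss an event of mass at least $\tau(n,L)$ is at most $\sum_{n,L}1/(4n^2L)<1$. Fix a sequence for which this never happens. Define
$$B_L=\big\{z^{(i)}_{\le t}\,\sigma\,z^{(j)}_{>t+1}\ :\ i,j\le L,\ 0\le t<d,\ \sigma\in\Sigma\big\}.$$
Let $T_d$ choose $L$ with probability $1/L$ and output a uniform element of $B_L$. These sets are nested, so $T_d$ puts mass at most $1/L$ outside $B_L$.

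Given $n$ and $\varepsilon$, choose $L=\mathrm{poly}(nd/\varepsilon)$ such that
$$2n^2(d+1)\,\tau(n,L)+1/L\le\varepsilon .$$
Every string in $B_L$ has mass at least $\alpha/(|\Sigma|dL^3)$ in the mixture. With polynomially many examples, the learner sees the value of the target $f$ on all of $B_L$ with probability at least $0.9$.

The learner, which knows the first $L$ strings, now builds a layered graph. The nodes at level $t$ are their prefixes of length $t$. There is an edge labeled $\sigma$ from $u$ at level $t$ to $u'$ at level $t+1$ if
$$f\big(u\sigma z^{(j)}_{>t+1}\big)=f\big(u'z^{(j)}_{>t+1}\big)\quad\text{for all }j\le L .$$
All of these strings lie in $B_L$.

On an input in $B_L$, the hypothesis returns the stored label. On any other input $z$, it searches for a path $u_0,\dots,u_d$ labeled $z$ and returns $f(u_d)$. If there is no path, it returns $0$.

Call $z$ *typical* if every event of the target that contains $z$ also contains one of the first $L$ strings. The atypical strings have $D_d$-mass at most $2n^2(d+1)\tau(n,L)$. Let $z$ be typical.

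*A path exists.* For each $t$, some node at level $t$ leads to the same state as $z_{\le t}$. These nodes form a path labeled $z$.

*Every path gives the right label.* On any such path, none of the listed suffixes separates the states reached by $u_tz_{t+1}$ and $u_{t+1}$. By typicality, $z_{>t+1}$ does not separate them either. Hence $f(u_tz_{>t})=f(u_{t+1}z_{>t+1})$ for every $t$, and so $f(z)=f(u_d)$.

The error under the mixture is therefore at most $\varepsilon$. ∎

Take $D$ to be uniform. The mixture is not memorizable, so Part 1 of Theorem 3.1 fails for general sources.

For the same mixture, the agreement probability of Definition 2.7 for a block of length $\ell$ is at most $\alpha+|\Sigma|^{-\ell}$. Draws from $T$ contribute at most $\alpha$. The uniform draws contribute at most $|\Sigma|^{-\ell}$, because every prefix of length $t$ has mass at least $(1-\alpha)|\Sigma|^{-t}$. Hence "negligible" in Part 2 cannot be replaced by any fixed inverse polynomial.

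## 5 Related Work

### 5.1 Learning Automata

The closest result is the uniform-distribution lower bound of Daniely and Vardi (2021). The idea of evaluating Goldreich's predicate with an automaton, used in Lemma 3.8, is theirs. Attias et al. (2025) extend their approach to regular expressions under the uniform distribution. We know of no earlier characterization of DFA learnability over a family of distributions as broad as hidden Markov models.

Parekh and Honavar (2001) learn DFAs from examples that are simple in the sense of Kolmogorov complexity. For general DFAs, their distribution depends on the target. The distribution in Theorem 4.1 does not. Our graph is a non-adaptive form of the observation table of Angluin (1987).

### 5.2 Pseudorandomness from Lattices

A single rounded inner product (Banerjee et al., 2012) is already a small one-pass program. However, the reduction from LWE of Bogdanov et al. (2016) needs a modulus larger than the number of examples. The automaton is then larger than the sample, and no learning lower bound follows.

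Kim (2020) obtains pseudorandom functions from LWE with a small modulus by chaining rounded values. Algorithm 2 uses that idea. Lemma 3.6, which is related to the sampling trees of Knuth and Yao (1976), is what lets the chain run in logarithmic memory.

Qian (2026) constructs pseudorandomness in $\mathsf{TC}^0$ from worst-case lattice problems and deduces hardness for two-hidden-layer networks on a uniform grid. We do not use that construction and make no claim about whether small automata can evaluate it.

### 5.3 Embedding and Extraction

Planting information in samples by hashing and rejection comes from steganography (Hopper et al., 2002). Fairoze et al. (2023) apply it block by block to autoregressive text and bound the distortion by the balance of the hash. Algorithm 1 is a variant that may discard its message, and in exchange tolerates an inverse-polynomial imbalance.

Definition 2.7 is an averaged form of the block sources of Chor and Goldreich (1988). Finite-state sources are the small-space sources of Kamp et al. (2006). The parser in Lemma 3.5 is a variable-length dictionary in the style of Tunstall (1967), taken over all hidden states at once.

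## 6 Conclusion

Assuming local pseudorandom generators, a finite-state source permits efficient learning of DFAs only when it permits memorization. A locally unpredictable source does not permit even weak learning. For efficiently continuable sources of either kind with polynomially many random blocks, hardness follows from worst-case lattice assumptions.

**Limitations and future work.** The hard automata depend on the source, so our results say nothing about uniformly random DFAs. The exact characterization uses local generators, and it would be useful to derive it from LWE. Finally, the helpful sources of Section 4 contain strings of inverse-polynomial probability. We do not know whether DFAs are hard under every source in which all strings have negligible probability.
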